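# Optimal and Dimension-Free Sample Complexity for Reconstructing Smooth Bodies from Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^d$ be a compact body whose boundary has reach at least $R$, and whose volume is at most $\Lambda\ge256$ times that of a ball of radius $R$. We show that, in every dimension, $O(\Lambda\log\Lambda\log\log\Lambda)$ uniform samples from $S$ suffice for one explicit superlevel set of an Epanechnikov kernel density estimate to be ambient isotopic to $S$ with probability $2/3$. In the worst case over $d$ this is optimal among all estimators, even for finding the homology. For $\Lambda\ge 16^d$ the minimax sample size is $\Theta(\Lambda(\log\Lambda+d\log d))$, with absolute constants. Earlier guarantees for this class carry a factor exponential in $d$.

The kernel matters. On some bodies, with $\Lambda^{1+c}$ samples and high probability, no union of equal balls around the sample and no superlevel set of a Gaussian estimate deformation retracts onto $S$. Using two superlevel sets, and at a cost polynomial in $d$, we also recover homology under bounded density ratios and outliers, and for hypersurfaces.

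## 1 Introduction

Phillips, Wang and Zheng [PWZ15] proposed reading the shape of data from the superlevel sets of a kernel density estimate (KDE), in place of the offsets of the point cloud. Their theory is for the Gaussian kernel. They asked which other kernels admit reconstruction guarantees, and their accompanying talk experiments with the triangle, Epanechnikov and ball kernels. We show that the choice of kernel decides how much data is needed.

**Take home message.** For uniform samples from a smooth body:

- A KDE with a compactly supported kernel recovers the topology from a nearly optimal number of samples.
- That number can be bounded in terms of the body's volume, measured in balls of radius $R$, with no dependence on the dimension.
- Offsets and the Gaussian kernel do not attain it.

### 1.1 Kernels, Kernel Density Estimates, and Regular Bodies

For a set $P\subset\mathbb R^d$ of $n$ points, the Epanechnikov KDE with bandwidth $\sigma$ is
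$$\mathrm{KDE}^\sigma_P(x)=\frac1n\sum_{p\in P}\Big(1-\frac{|p-x|^2}{\sigma^2}\Big)_+ .$$
The Gaussian KDE uses $\exp(-|p-x|^2/2\sigma^2)$ instead. Its superlevel sets are the sublevel sets of the kernel distance of [PWZ15].

We write $B(x,r)$ and $B^\circ(x,r)$ for closed and open balls, $\omega_d$ for the volume of the unit ball, and $X^r$ for the $r$-offset of a set $X$. Throughout, $d\ge2$, and $C,c$ denote positive absolute constants.

Let $S$ be a nonempty compact domain with $C^1$ boundary and outward unit normal $\nu$. It is **$R$-regular** if for all $y\in\partial S$,
$$B^\circ(y-R\nu(y),R)\subset S,\qquad B^\circ(y+R\nu(y),R)\cap S=\emptyset .$$
Equivalently, $\partial S$ has reach at least $R$. This is the setting of [PWZ15, §4.3]. The **normalized volume** and the **core** of $S$ are
$$\Lambda_S=\frac{\mathrm{vol}(S)}{\omega_dR^d}\ge 1,\qquad Z=\{x: B(x,R)\subset S\}.$$

A set $A$ **reconstructs** $S$ if, for some continuous $\phi:\partial S\to(-R,R)$,
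$$A=Z\cup\{y+s\nu(y): y\in\partial S,\ -R<s\le\phi(y)\}.$$
Such a set is ambient isotopic to $S$ and deformation retracts onto $Z$ (Section 2.1).

### 1.2 Geometric Inference from Random Samples: A Review

Niyogi, Smale and Weinberger [NSW08] showed that an offset of a sufficiently dense sample of a manifold has the manifold's homotopy type. Wang and Wang [WW20] treated manifolds with boundary. For an $R$-regular body their sample bound exceeds $4^d\Lambda_S$.

Attali et al. [ADF+24] found the sharp density for offsets of sets of reach $R$: a noiseless sample should be $(\sqrt2-1)R$-dense. By volume, this takes at least $(\sqrt2+1)^d\Lambda_S$ points. Any guarantee that needs an $\varepsilon R$-dense sample, with $\varepsilon<1$ fixed, pays such an exponential factor.

Balakrishnan et al. [BRS+12, BRSW13] obtained minimax rates for homology inference, with constants that depend on the dimension of the manifold. For thin tubes around a low-dimensional manifold, their bounds depend only on that manifold and can be smaller than ours. Bobrowski, Mukherjee and Taylor [BMT17] proved consistency of homology estimates built from two level sets of a kernel estimator. The distance-like theory of [CCM11, PWZ15] gives reconstruction under conditions on the critical function of a smoothed distance.

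In image analysis, Stelldinger and Köthe [SK05, SK06] studied when blurring and digitizing a regular shape preserves its topology in two and three dimensions. Our qualitative Theorem 2.3 is close to their work. The quantitative Theorem 2.5 is what yields the sample bounds.

### 1.3 Our Results

**Theorem 1.1 (Reconstruction).** There are absolute constants $C,C_0,T$ with the following property. Let $S\subset\mathbb R^d$ be $R$-regular with $\Lambda_S\le\Lambda$. Let $0<\delta\le1/3$ and $\ell=\ln(\Lambda/\delta)$, and let $P$ consist of $n$ independent uniform points of $S$.

(a) If $n\ge C\Lambda(\ell+d\ln d)$, then with probability at least $1-\delta$ the set $\{\mathrm{KDE}^R_P\ge\frac12\max\mathrm{KDE}^R_P\}$ reconstructs $S$.

(b) If $d\ge C_0\ell$ and $n=\lceil C\Lambda\ell\rceil$, then with probability at least $1-\delta$ the set $\{\mathrm{KDE}^{\sqrt2R}_P\ge T/2n\}$ reconstructs $S$.

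If $d<C_0\ell$, then $d\ln d=O(\ell\ln2\ell)$. So $O(\Lambda\,\ell\ln 2\ell)$ samples suffice in every dimension.

Let $n^*(d,\Lambda)$ be the least sample size at which some estimator, given $R$ and $\Lambda$, finds the homology of every $R$-regular $S\subset\mathbb R^d$ with $\Lambda_S\le\Lambda$, with probability at least $2/3$, from uniform samples.

**Theorem 1.2 (Optimality).** With absolute constants,
$$n^*(d,\Lambda)=\begin{cases}\Theta\big(\Lambda(\ln\Lambda+d\ln d)\big)&\text{if }\Lambda\ge16^d,\\[2pt] \Theta(\Lambda\ln\Lambda)&\text{if }\Lambda\ge16\text{ and }d\ge C_0\ln(3\Lambda).\end{cases}$$
Moreover, for $\Lambda\ge256$,
$$\sup_{d}\ n^*(d,\Lambda)=\Theta(\Lambda\ln\Lambda\ln\ln\Lambda).$$

Call a set $A$ **faithful** if $Z\subset A$ and this inclusion is a homotopy equivalence. A set that reconstructs $S$ is faithful. So is any set that deformation retracts onto $S$, which is the conclusion in [NSW08, WW20, ADF+24].

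**Theorem 1.3 (Separation).** For all large $d$ there is a $1$-regular $S\subset\mathbb R^d$ with $\Lambda_S=e^{\Theta(d)}$ and the following property. For every $n$ with $\Lambda_S\le n\le\Lambda_S^{1+10^{-5}}$, a uniform sample $P$ of size $n$ satisfies, with probability $1-o(1)$ as $d\to\infty$:

- no offset $P^r$ is faithful;
- no superlevel set of a Gaussian KDE of $P$, at any bandwidth, is faithful.

Theorem 1.1(a) rests on three properties of the body blurred at the full scale $R$.

- **(B1) [Monotone]** The blurred body decreases along normal segments.
- **(B2) [Steep]** At intermediate levels its slope is at least $c\sqrt d/R$.
- **(B3) [Stable]** Sampling changes its slope by less than this.

The point is that (B2) has exactly the order of the sampling noise in (B3). Section 6 treats nonuniform densities, outliers and hypersurfaces. From now on we scale so that $R=1$.

## 2 A Blurred Body is Monotone and Steep

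### 2.1 Normal Coordinates

We recall three standard facts. Let $U=\{x:\mathrm{dist}(x,\partial S)<1\}$ and $E=\{x:\mathrm{dist}(x,S)\ge1\}$.

**(R1)** For $y,z\in\partial S$ we have $|\nu(y)-\nu(z)|\le|y-z|$.

Indeed, the inner ball at either point misses the outer ball at the other, so $|y-z\pm(\nu(y)+\nu(z))|\ge2$. Adding the squares gives the claim.

**(R2)** The map $(y,s)\mapsto y+s\nu(y)$ is a homeomorphism from $\partial S\times(-1,1)$ onto $U$. Also $\mathbb R^d=Z\sqcup U\sqcup E$, with $y-\nu(y)\in Z$ and $y+\nu(y)\in E$.

This holds because the two tangent balls make $y$ the unique boundary point nearest to $y+s\nu(y)$.

**(R3)** We have $S=Z^1$, and every point of $E$ is at distance at least $2$ from $Z$. Hence $\mathrm{dist}(y+s\nu(y),Z)=1+s$ for $|s|\le1$.

Suppose $A$ reconstructs $S$. Apply $s\mapsto s+\tau\phi(y)(1-|s|)$ on each normal segment, for $0\le\tau\le1$, and fix the complement of $U$. This is an ambient isotopy from $S$ to $A$. Sliding $s$ down to $-1$ deformation retracts $A$ onto $Z$.

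**Lemma 2.1.** Let $F$ be continuous, with $F>t$ on $Z$ and $F<t$ on $E$. Suppose that each function $s\mapsto F(y+s\nu(y))$ is strictly decreasing near every $s\in(-1,1)$ at which it equals $t$. Then $\{F\ge t\}$ reconstructs $S$.

*Proof.* Each normal segment starts above $t$, ends below $t$, and crosses $t$ only downward. So it crosses exactly once, at some $s=\phi(y)$. The graph of $\phi$ is closed in $\partial S\times[-1,1]$, so $\phi$ is continuous. ∎

### 2.2 Monotonicity

Fix $y\in\partial S$ and choose coordinates with $y=0$ and $\nu(y)=e_d$. Write points as $(v,w)\in\mathbb R^{d-1}\times\mathbb R$, and put $a=a(v)=\sqrt{1-|v|^2}$ for $|v|<1$.

**Lemma 2.2.** There is a $C^1$ function $h$ on $\{|v|<1\}$ with $|h|\le1-a$ such that, whenever $|w|<1+a(v)$, we have $(v,w)\in S$ if and only if $w\le h(v)$.

*Proof.* Points with $1-a<w<1+a$ lie in the outer ball at $y$. Their mirror images lie in the inner ball.

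A boundary point $z=(v,w)$ with $|w|\le1-a$ has $|z|^2\le2-2a$. By (R1),
$$\langle\nu(z),e_d\rangle\ge1-|z|^2/2>0.\tag{1}$$
So on this interval the vertical line can only leave $S$, and it does so exactly once. The implicit function theorem shows that $h$ is $C^1$. ∎

Let $K$ be a probability density that is positive on the open unit ball and zero elsewhere. Define the blurred body by
$$g(x)=\int K(q)\,\mathbf 1_S(x+q)\,dq .$$

**Theorem 2.3 (B1).** For every such $K$ and every $0<t<1$, the set $\{g\ge t\}$ reconstructs $S$.

*Proof.* The function $g$ is continuous, equals $1$ on $Z$, and vanishes on $E$.

Let $(V,W)$ have density $K$. For $|s|\le1$ we have $|W+s|<1+a(V)$, so Lemma 2.2 gives
$$g(y+s\nu(y))=\Pr[\,h(V)-W\ge s\,].\tag{2}$$
The function $h(v)-w$ is continuous on the open unit ball, so its range is an interval. Each open subinterval of the range has positive probability. Thus (2) is strictly decreasing wherever its value lies in $(0,1)$, and Lemma 2.1 applies. ∎

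This covers the ball, triangle and Epanechnikov kernels.

### 2.3 Steepness

The slope of $h$ can blow up as $|v|\to1$. The next lemma shows that $h$ is nevertheless Lipschitz as a function on the hemisphere $\{(v,a(v))\}$.

**Lemma 2.4.** Along any smooth curve $v(\tau)$ in the open unit ball, $|\dot h|\le2|\dot a|+2\sqrt2\,|\dot v|$.

*Proof.* The two-ball condition is symmetric in $S$ and its complement, so we may assume $h\ge0$ at the point considered. Put $z=(v,h)$, $\nu(z)=(\nu',\nu_d)$ and $b=1-h$. Then $b\ge a$, and by (1),
$$\nu_d\ge\frac{1+a^2-h^2}{2}\ge \frac b2 .$$

Let $m=e_d-z=(-v,b)$, so that $|m|^2=1-a^2+b^2$. The inner ball at $z$ misses the outer ball at $0$, which says $|m+\nu(z)|\ge2$. By the parallelogram law,
$$|\nu'+v|^2\le|\nu(z)-m|^2\le2|m|^2-2\le2b^2 .$$

Since $\nabla h=-\nu'/\nu_d$ and $\langle v,\dot v\rangle=-a\dot a$,
$$|\dot h|\le\frac{|\langle v,\dot v\rangle|+|\nu'+v|\,|\dot v|}{\nu_d}\le\frac{a|\dot a|+\sqrt2\,b|\dot v|}{b/2}.$$
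The claim follows from $a\le b$. ∎

**Theorem 2.5 (B2).** For the Epanechnikov kernel $K(q)\propto(1-|q|^2)_+$ and every $x=y+s\nu(y)\in U$,
$$-\partial_{\nu(y)}\,g(x)\ \ge\ \frac{\sqrt d}{7}\,\min\{g(x),1-g(x)\}.$$

*Proof.* The function $g$ is $C^1$, since $K$ is Lipschitz.

Let $(V,W,Y)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^4$ be uniform on the sphere $\mathbb S^{d+3}$. As in Archimedes' projection theorem, $(V,W)$ has density proportional to $(1-|q|^2)_+$.

On this sphere $a(V)=|(W,Y)|$, so $|\dot a|\le|(\dot W,\dot Y)|$. By Lemma 2.4, the function $X=h(V)-W$ has gradient of norm at most $\sqrt{12}+1<5$ away from the subsphere $\{|V|=1\}$. That subsphere has codimension $5$, so almost every shortest arc avoids it. Hence $X$ extends to a $5$-Lipschitz function on $\mathbb S^{d+3}$.

We use the spherical isoperimetric inequality in Gaussian form [BL96]. With $\Phi$ the standard normal distribution function, it states that if a closed subset of $\mathbb S^{d+3}$ has probability $\Phi(\xi)$, then its $r$-neighborhood has probability at least $\Phi(\xi+r\sqrt{d+2})$.

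Let $G(s)=\Pr[X\ge s]$, and assume $0<G(s)<1$, since otherwise the claim is immediate from (2). The $r$-neighborhood of $\{X\ge s\}$ lies in $\{X\ge s-5r\}$. Letting $r\to0$ gives
$$-G'(s)\ge\frac{\sqrt{d+2}}5\,\Phi'\big(\Phi^{-1}(G(s))\big).$$
By concavity, $\Phi'(\Phi^{-1}(t))\ge\sqrt{2/\pi}\,\min\{t,1-t\}$. Since $\sqrt{2/\pi}/5>1/7$, the theorem follows from (2). ∎

## 3 Reconstruction from a Sample

We use two elementary volume bounds.

- **(V1)** The cap $\{|q|\le r,\ \langle q,u\rangle\ge t\}$, for a unit vector $u$ and $0\le t\le r$, lies in a ball of radius $\sqrt{r^2-t^2}$.
- **(V2)** Two unit balls whose centers are at distance $t$ overlap in volume at most $(1-t^2/4)_+^{d/2}\omega_d\le e^{-dt^2/8}\omega_d$.

### 3.1 Bandwidth $R$: Proof of Theorem 1.1(a)

Put $\lambda=n/\Lambda_S$. For $x\in\mathbb R^d$ and a unit vector $u$, define
$$k_x(p)=\tfrac{d+2}2\,(1-|p-x|^2)_+,\qquad \psi_{x,u}(p)=\tfrac{d+2}{\sqrt d}\,\langle p-x,u\rangle\,\mathbf 1[\,|p-x|<1\,].$$

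Let $F(x)=\lambda^{-1}\sum_{p\in P}k_x(p)$, which is a constant multiple of $\mathrm{KDE}^1_P$. Since $\int k_x=\omega_d$, we have $\mathbb EF=g$. On any line with direction $u$, the function $F$ is continuous and piecewise polynomial. Except at finitely many points of the line, $\partial_uF(x)=\sqrt d\,D(x,u)$, where
$$D(x,u)=\lambda^{-1}\sum_{p\in P}\psi_{x,u}(p),\qquad \mathbb E D(x,u)=\partial_ug(x)/\sqrt d .$$

**Lemma 3.1 (B3).** If $\lambda\ge C(d\ln d+\ln(\Lambda_S/\delta))$, then with probability at least $1-\delta$, for all $x$ and $u$,
$$|F(x)-g(x)|\le\tfrac1{100},\qquad |D(x,u)-\mathbb ED(x,u)|\le\tfrac1{100}.$$

*Proof.* Everything vanishes for $x\notin S^1=Z^2$. Let $\varepsilon=c/d^2$ with $c$ small.

*A net.* A maximal $2$-separated subset of $Z$ has at most $\Lambda_S$ points, because the open unit balls around them are disjoint subsets of $S$. So $Z^2$ is covered by at most $\Lambda_S$ balls of radius $4$. Hence the pairs $(x,u)$ have an $\varepsilon$-net, in each coordinate, of size at most
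$$\Lambda_S(12/\varepsilon)^d(3/\varepsilon)^d=\Lambda_Se^{O(d\ln d)}.$$

*Oscillation.* Fix a net pair $(x_0,u_0)$ and write $q=p-x_0$. Suppose $|x-x_0|\le\varepsilon$ and $|u-u_0|\le\varepsilon$. Then both $|k_x-k_{x_0}|$ and $|\psi_{x,u}-\psi_{x_0,u_0}|$ are at most
$$\chi(p)=6d\varepsilon\,\mathbf 1[\,|q|\le1+\varepsilon\,]+2\sqrt d\,|\langle q,u_0\rangle|\,\mathbf 1[\,1-\varepsilon\le|q|\le1+\varepsilon\,].$$
For small $c$ we have $\omega_d^{-1}\int\chi=O(d^{3/2}\varepsilon)\le1/400$.

*Moments.* Let $Q$ be uniform in the unit ball. Then
$$\Pr[k_0(Q)\ge t]=\Big(1-\frac{2t}{d+2}\Big)_+^{d/2}\le e^{-t/2}.$$
By (V1), also $\Pr[\sqrt d\,|\langle Q,u\rangle|\ge t]\le2e^{-t^2/2}$. Moreover $(1+\varepsilon)^d\le2$. So each $f\in\{k_{x_0},\psi_{x_0,u_0},\chi\}$ satisfies $\omega_d^{-1}\int|f|^m\le m!\,C^m$ for all $m\ge2$.

For a uniform point $p$ of $S$, this gives $\mathbb E|f(p)|^m\le m!\,C^m/\Lambda_S$. Bernstein's inequality in moment form then yields
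$$\Pr\Big[\,\Big|\sum_{p\in P}(f(p)-\mathbb Ef)\Big|\ge\lambda/400\Big]\le2e^{-c\lambda}.$$

By a union bound, with probability at least $1-\delta$ none of these deviations occurs at any net pair. The error at an arbitrary pair is then at most the error at its net pair, plus $\lambda^{-1}\sum_p\chi(p)+\Lambda_S\mathbb E\chi$. The total is at most $4/400$. ∎

On the event of Lemma 3.1, $t=\frac12\max F$ lies in $[0.495,0.505]$. We have $F>t$ on $Z$ and $F=0$ on $E$.

At a point of $U$ with $|F-t|<0.01$, we have $\min\{g,1-g\}\ge0.475$. By Theorem 2.5,
$$D(x,\nu)\le-\frac{0.475}{7}+0.01<0 .$$
So Lemma 2.1 applies, and Theorem 1.1(a) follows. ∎

### 3.2 Bandwidth $\sqrt2R$: Proof of Theorem 1.1(b)

When $d$ is much larger than $\ln\Lambda$, the sample looks like a set of core points plus nearly orthogonal unit vectors. This is the familiar geometry of small samples in high dimension [HMN05]. It lets us dispense with a net of size $e^{O(d\ln d)}$.

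Fix absolute constants $\gamma>0$ and $T$ with $16/T+4\sqrt\gamma\le10^{-6}$, and put $\beta=2\sqrt\gamma$. We choose $C$ large in terms of these, and then $C_0$ large in terms of $C$.

**The core has a small net.** Let $z_1,\dots,z_N$ be a maximal $\gamma$-separated subset of $Z$. We claim $N\le2\Lambda_S$.

Otherwise, take $N_0=\lfloor2\Lambda_S\rfloor+1\le3\Lambda$ of these points. Since $d\ge C_0\ell$, we have $N_0e^{-d\gamma^2/8}\le1$. By (V2) and inclusion–exclusion, their unit balls cover volume at least $N_0\omega_d/2>\mathrm{vol}(S)$. This is impossible.

**The sample is nearly orthogonal.** Write each sample point as $p_j=c_j+\theta_j$, where $c_j$ is a nearest net point. Then $|\theta_j|\le1+\gamma$.

Note that $(1+\gamma)^2-\beta^2=(1-\gamma)^2$. Summing volumes over the $N$ net points and using (V1), we get, for any fixed unit vector $u$,
$$\Pr[\,|\theta_j|<1-\gamma\,]\le2(1-\gamma)^d,\qquad \Pr[\,|\langle\theta_j,u\rangle|>\beta\,]\le4(1-\gamma)^d .$$

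Both $n$ and $N$ are $e^{O(\ell)}$, and $d\ge C_0\ell$. So with probability at least $1-\delta/2$:

1. $|\theta_j|\ge1-\gamma$ for all $j$.
2. $|\langle\theta_j,\theta_l\rangle|\le2\beta$ for all $j\ne l$. (Condition on $\theta_l$.)
3. $|\langle\theta_j,z_i-z_{i'}\rangle|\le\beta|z_i-z_{i'}|$ for all $j,i,i'$.

Each ball $B(z_i,1)$ has probability at least $1/\Lambda$. So, by Chernoff's bound, with probability at least $1-\delta/2$:

4. Every $B(z_i,1)$ contains at least $11T$ sample points.

Assume these four properties, and let
$$F(x)=\sum_j(2-|x-p_j|^2)_+=2n\,\mathrm{KDE}^{\sqrt2}_P(x).$$

**$F$ is large near the core.** Suppose $\mathrm{dist}(x,Z)\le1/3$. By property 4, at least $11T$ sample points lie within $4/3+\gamma$ of $x$. Each contributes at least $1/5$, so $F(x)>2T$.

**$F$ is small far from the core.** Suppose $F(x)\ge T/2$, and let $J=\{j:|x-p_j|<\sqrt2\}$. Then $\#J\ge T/4$. Let a bar denote an average over $J$. By property 2,
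$$|\bar\theta|^2\le16/T+2\beta\le10^{-6}.$$

Fix $j_0\in J$. We have $|x-c_j|\le3$ for all $j\in J$. By property 3,
$$\overline{\langle x-c_j,\theta_j\rangle}=\langle x-c_{j_0},\bar\theta\rangle+\overline{\langle c_{j_0}-c_j,\theta_j\rangle}\le3|\bar\theta|+6\beta .$$
Now expand $|x-c_j-\theta_j|^2<2$, average, and use property 1. This gives
$$\overline{|x-c_j|^2}\le1.01.\tag{3}$$
In particular $\mathrm{dist}(x,Z)<2$. By (R3), it follows that $F<T/2$ on $E$.

**$F$ decreases in between.** Let $x=y+s\nu\in U$, where $\nu=\nu(y)$, and suppose $T/2<F(x)<2T$. Then $\tau=1+s=\mathrm{dist}(x,Z)$ exceeds $1/3$.

The point $x+(2-\tau)\nu=y+\nu$ is at distance at least $2$ from every $c_j$. Expanding this inequality gives
$$2(2-\tau)\langle x-c_j,\nu\rangle\ge\tau(4-\tau)-|x-c_j|^2 .$$
Here $\tau(4-\tau)\ge11/9$ and $0<2(2-\tau)\le10/3$. Averaging and using (3), we get $\langle x-\bar c,\nu\rangle\ge0.06$.

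Therefore, except at finitely many points of the normal segment,
$$\partial_\nu F(x)=-2\,(\#J)\,\langle x-\bar c-\bar\theta,\nu\rangle<0 .$$
Lemma 2.1 with $t=T$ completes the proof. ∎

## 4 No Estimator Does Better

We prove Theorem 1.2. Its upper bounds follow from Theorem 1.1 with $\delta=1/3$.

For the lower bounds we compare one body with a random body of different homology, in the spirit of [BRS+12, BRSW13]. Let $L$ be the likelihood ratio of the $n$-point sample under the mixture to that under the fixed body. If $\mathbb EL^2\le5/4$ under the fixed body, then the total variation distance is at most $1/4$. In that case no estimator succeeds with probability $2/3$ on all these bodies.

**A missing component.** Let $\Lambda\ge16$ and $m=\lfloor\Lambda\rfloor$. Compare $m$ well-separated unit balls with the same family after one ball is removed at random.

In $\mathbb EL^2$, two different removed balls contribute at most $1$, and equal ones contribute $(m/(m-1))^n$. Thus
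$$\mathbb EL^2\le1+e^{n/(m-1)}/m .$$
This is at most $5/4$ when $n\le(m-1)\ln(m/4)$. So $n^*(d,\Lambda)\ge c\Lambda\ln\Lambda$ for every $d$.

**A hidden cavity.** Let $\Lambda\ge16^d$ and $r=\Lambda^{1/d}$. Compare $B(0,r)$ with $B(0,r)\setminus B^\circ(z,1)$, where $z$ is uniform in $B(0,r-3)$. These bodies are $1$-regular, and their $(d-1)$st homology groups differ.

Put $\lambda=n/\Lambda$, and let $z'$ be an independent copy of $z$. Let $\Omega\,\omega_d$ be the volume of $B(z,1)\cap B(z',1)$. Then
$$\mathbb EL^2=\mathbb E_{z,z'}\left(\frac{1-2/\Lambda+\Omega/\Lambda}{(1-1/\Lambda)^2}\right)^{n}\le\mathbb E_{z,z'}\,e^{2\lambda\Omega}.$$

The event $|z-z'|\le d^{-1/4}$ has probability at most $d^{-d/4}$. Outside it, $\Omega\le e^{-\sqrt d/8}$ by (V2). Hence
$$\mathbb EL^2\le\exp\big(2\lambda e^{-\sqrt d/8}\big)+d^{-d/4}e^{2\lambda}.$$
If $\lambda\le\frac1{16}d\ln d$ and $d$ exceeds an absolute constant, this is at most $5/4$. For bounded $d$, the term $d\ln d$ is $O(\ln\Lambda)$ and is covered by the previous bound.

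Together, these give $n^*(d,\Lambda)\ge c\Lambda(\ln\Lambda+d\ln d)$ for $\Lambda\ge16^d$. Taking $d=\lfloor\log_{16}\Lambda\rfloor$ gives the last statement of Theorem 1.2. ∎

## 5 Comparison with Offsets and the Gaussian Kernel

We prove Theorem 1.3. The obstruction is a spurious loop across a narrow opening, as in the deterministic examples of [ADF+24]. We show that random samples produce it.

**The body.** Write $\mathbb R^d=\mathbb R^3\times\mathbb R^{d-3}$, with points $(v,w)$. Let $\Sigma=\{|v|=2,\ w=0\}$ and $Y=\Sigma^1$. Then $Y$ is $1$-regular with core $\Sigma$. For large $d$,
$$1\le\Lambda_Y\le d^2,\qquad \mathrm{vol}\big(Y\cap\{|w|\le0.99\}\big)\le d^2\,0.99^{\,d-3}\omega_d .$$

Let $S$ consist of the copies $Y+8ie_1$, for $1\le i\le N=\lceil e^{11d}\rceil$, together with the shell $\{1\le|x-x_0|\le3\}$, where $x_0=-de_1$. This body is $1$-regular, and $e^{11d}\le\Lambda_S\le e^{12d}$.

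Its core is a disjoint union of $2$-spheres and one $(d-1)$-sphere, so $H_1(Z)=0$. With $\alpha=1/6000$, we have $1\le\lambda=n/\Lambda_S\le e^{\alpha d}$ and $n\le e^{13d}$.

**The sample.** Let $p_\pm=0.4e_1\pm0.96e_2$, so that $|p_\pm|=1.04$. With probability $1-o(1)$, the following hold.

1. Two sample points in adjacent copies are within distance $2.02$ of each other.
2. In some copy, the region $\{|w|\le0.99\}$ contains exactly two sample points, one in each of the balls $B(p_\pm,0.01)$. Here coordinates are centered at that copy.
3. Every copy contains at most $e^{2\alpha d}$ sample points.

To see this, first take a Poisson sample with mean size $n$.

For property 1, each gap between copies faces two balls of radius $0.005$, one inside each copy. Both are occupied with probability at least $200^{-2d}/4$, independently over the gaps.

For property 2, the expected number of points in the region is at most $1$. So each copy has the property with probability at least $100^{-2d}/e$, independently.

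Property 3 is a Poisson tail bound. All three failure probabilities are doubly exponentially small in $d$. Conditioning on the sample size being exactly $n$ multiplies them by at most $3\sqrt n$.

Move the origin to the center of the copy in property 2, and let $\rho(x)=\mathrm{dist}(x,P)$. Suppose that $A$ is faithful and is either an offset or a Gaussian superlevel set.

**A Gaussian superlevel set resembles an offset.** We claim that there is a real number $t$ with
$$\{\rho^2\le t\}\subset A,\qquad A\cap B(0,2)\subset\{\rho^2\le t+0.03\}.\tag{4}$$
For an offset $P^r$, take $t=r^2$. Otherwise write
$$A=\{F\ge e^{-t/2\sigma^2}\},\qquad F(x)=\sum_{p\in P}e^{-|x-p|^2/2\sigma^2}.$$
The first inclusion in (4) is immediate. For the second, we first bound $\sigma$.

Since $A$ is faithful, it contains the core sphere of the shell but not the whole ball that this sphere bounds. So $F$ has a local minimum $x$ in that ball. At $x$, the trace of the Hessian over $e_1^\perp$ is nonnegative. Hence some $p\in P$ has
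$$|(x-p)^\perp|^2\ge(d-1)\sigma^2,$$
where $\perp$ denotes projection onto $e_1^\perp$. The left side is at most $25$, so $\sigma^2\le30/d$.

Now let $|x|\le2$, so that $\rho(x)\le4$. At most $10e^{2\alpha d}$ sample points lie within distance $30$ of $x$. Since $n\le e^{13d}\le e^{780/2\sigma^2}$, the remaining points contribute at most
$$ne^{-900/2\sigma^2}\le e^{-\rho(x)^2/2\sigma^2}.$$
Therefore
$$F(x)\le e^{3\alpha d}\,e^{-\rho(x)^2/2\sigma^2}\le e^{-(\rho(x)^2-0.03)/2\sigma^2}.$$
This proves (4).

**No value of $t$ works.** Suppose $t\ge1.01^2$. The balls of radius $1.01$ around the two points in property 1 meet each other, and each meets the core of its own copy. So $A$ joins two components of $Z$, and is not faithful. Hence $t<1.01^2$.

The point $-2e_1\in\Sigma$ belongs to $A$. By property 2, $\rho(-2e_1)\ge0.99$. So (4) gives $t\ge0.99^2-0.03>0.97^2$.

Consider the loop formed by the segment $[p_-,p_+]$, the two radial segments from $p_\pm$ to $\Sigma$, and an arc in $\Sigma$. Its straight pieces lie within $0.97$ of $P$. So the loop lies in $A$.

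Let $\Delta$ be the $(d-1)$-disc of radius $1/2$ centered at $0.4e_1$ in the hyperplane $e_2^\perp$. It lies in $B(0,0.9)$, so the loop meets it exactly once, transversally.

Every point of $\partial\Delta$ is at distance at least $1.07$ from the two sample points near $p_\pm$. Every other sample point has norm at least $2.1$, so it is at distance at least $1.2$ from $\partial\Delta$. Since $1.07^2>1.01^2+0.03$, it follows from (4) that $A\cap\partial\Delta=\emptyset$.

The loop links $\partial\Delta$ once. Thus $H_1(A)\ne0=H_1(Z)$, a contradiction. ∎

## 6 Nonuniform Densities, Outliers, and Hypersurfaces

Here we use the ball kernel and two superlevel sets, following the approach of [CEH07, BMT17]. We need two tools.

**Sandwiching.** Suppose $X_1\subset A_1\subset X_2\subset A_2\subset X_3$, and the inclusions among the $X_i$ are homotopy equivalences. Then $H_*(A_1)\to H_*(X_2)$ is onto and $H_*(X_2)\to H_*(A_2)$ is one-to-one. So the image of $H_*(A_1)\to H_*(A_2)$ is isomorphic to $H_*(X_2)$.

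**Relative approximation** [LLS01, HS11]. Let $\mu$ be a probability measure on $\mathbb R^d$, let $0<\pi\le1/2$, and let $n\ge C\pi^{-1}(d\ln(1/\pi)+\ln(1/\delta))$. With probability at least $1-\delta$, the empirical measure $\mu_n$ of $n$ independent samples satisfies, for every open ball $B$,
$$|\mu_n(B)-\mu(B)|\le\tfrac14\max\{\mu(B),\pi\}.\tag{5}$$

**Theorem 6.1.** Let $S$ be $1$-regular. Let $\mu$ be a probability measure on $S$ with density between $1/(\Lambda\omega_d)$ and $\kappa/(\Lambda\omega_d)$. Draw
$$n\ge C\kappa\Lambda\big(d\ln(2\kappa\Lambda)+\ln(1/\delta)\big)$$
points from $\mu$. Let an adversary make at most $n/(64\kappa\Lambda)$ insertions and deletions, producing $P'$. Put $\hat f(x)=\frac\Lambda n\,\#(P'\cap B^\circ(x,1))$.

Then, with probability at least $1-\delta$, $H_*(S)$ is isomorphic to the image of
$$H_*(\{\hat f\ge\tfrac12\})\to H_*(\{\hat f\ge\tfrac1{4\kappa}\}).$$

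*Proof.* Let $g$ be the blurred body for the ball kernel, and let $f(x)=\Lambda\mu(B^\circ(x,1))$. Then $g\le f\le\kappa g$.

Applying (5) with $\pi=1/(16\kappa\Lambda)$ gives $|\hat f-f|\le f/4+1/(32\kappa)$. Hence
$$\{g\ge\tfrac34\}\subset\{\hat f\ge\tfrac12\}\subset\{g\ge\tfrac3{8\kappa}\}\subset\{\hat f\ge\tfrac1{4\kappa}\}\subset\{g\ge\tfrac1{8\kappa^2}\}.$$
By Theorem 2.3, the three superlevel sets of $g$ all deformation retract onto $Z$. Sandwiching finishes the proof. ∎

**Theorem 6.2.** Let $M=\partial S$ with $S$ $1$-regular, and let $\Lambda_M=\mathrm{area}(M)/\mathrm{area}(\mathbb S^{d-1})$. Let $P$ consist of
$$n\ge Cd^2\Lambda_M\big(d\ln(d\Lambda_M)+\ln(1/\delta)\big)$$
independent uniform points of $M$. Put $\hat f_s(x)=\frac{d\Lambda_M}{n}\,\#(P\cap B^\circ(x,s))$ and $r=1-1/d$.

Then, with probability at least $1-\delta$, $H_*(M)$ is isomorphic to the image of the inclusion-induced map
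$$H_*(\{\hat f_r\ge\tfrac1{20}\})\to H_*(\{\hat f_1\ge\tfrac1{200d}\}).$$

*Proof.* Let $f_s(x)=\mathrm{area}(M\cap B^\circ(x,s))/\omega_d$. Let $m_s(x)$ be the smaller of the two fractions into which $M$ divides the volume of $B(x,s)$. We claim that
$$f_s\ge s^{d-1}m_s,\qquad m_1\ge \frac{f_r}{3d}.$$

The first inequality is the isoperimetric inequality of [DF91]. It states that a hypersurface dividing a convex body of diameter $D$ has area at least $2/D$ times the smaller of the two volumes.

For the second, push $M\cap B^\circ(x,r)$ a distance $t\le1/d$ along either normal. The image stays in $B(x,1)$. By (R1), its area is at least $(1-t)^{d-1}\ge1/3$ times the original. Now integrate over $t$.

Applying (5) with $\pi=1/(75d^2\Lambda_M)$ gives $|\hat f_s-f_s|\le f_s/4+1/(300d)$. Combining these inequalities,
$$\{m_r\ge\tfrac14\}\subset\{\hat f_r\ge\tfrac1{20}\}\subset\{m_1\ge\tfrac1{90d}\}\subset\{\hat f_1\ge\tfrac1{200d}\}\subset U .$$

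Apply Theorem 2.3 at the scales $r$ and $1$. It shows that the first and third sets are bands between two continuous graphs in $U\cong M\times(-1,1)$. So their inclusions into $U$ are homotopy equivalences, and sandwiching applies. ∎

## 7 Future Directions

- **Higher codimension.** We do not know whether Theorem 6.2 extends to all submanifolds of positive reach. Our proof uses the two sides of a hypersurface.
- **The transition.** For $d/C_0\lesssim\ln\Lambda\le d\ln16$, our upper and lower bounds on $n^*$ differ by a factor $O(\ln d)$. At what volume does the $d\ln d$ term first become necessary?
- **Computation.** Our bounds concern sample size, not running time. Can the homology of the superlevel set in Theorem 1.1 be computed, in each fixed degree, in time polynomial in $d$ and $\Lambda$?
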